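# Sharp convergence rates for the successive centralized circumcentered-reflection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive centralized circumcentered-reflection method with most violated constraint control is known to converge with R-linear constant at most $1-\omega^2$ under an error bound with constant $\omega$. It has also been stated to converge superlinearly for smooth sets with a common interior point. We show that the second statement fails for three balls, under every control, and we replace it with the correct rates. If at most three smooth sets are active at the limit, the worst-case constant is exactly $\max\{0,1-3\omega^2\}/(1+3\omega^2)$. For any number of smooth sets with independent active normals it is at most $\exp(-2\sqrt2\,\omega^2)$, and $1-4\omega^2$ can occur. Without such restrictions, $1-\omega^2$ is a Q-linear constant and cannot be lowered.

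**Keywords:** Convex feasibility problem, circumcentered-reflection method, error bound, worst-case rate.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ with a common point, the convex feasibility problem (CFP) reads

$$\text{find } x^*\in C:=\bigcap_{i=1}^m C_i .$$

Projection methods reach each set $A$ through its projector $P_A$ or its reflector $R_A:=2P_A-\mathrm{Id}$; see [5]. The circumcentered-reflection method [9] accelerates them by means of $\operatorname{circ}(x,y,z)$, the point of the affine hull of $x,y,z$ equidistant from all three. Its centralized version (cCRM) [8], which applies to any two intersecting closed convex sets, iterates

$$T_{A,B}(z):=\operatorname{circ}(y,R_Ay,R_By),\qquad y:=\tfrac12(w+P_Bw),\quad w:=P_AP_Bz .$$

When $A\cap B$ has interior points, cCRM is superlinear for differentiable boundaries [8] and quadratic for $\mathcal C^2$ boundaries [10].

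Behling, Bello-Cruz, Iusem, Liu and Santos [7] carried cCRM over to $m$ sets. Their *successive* method (s-cCRM) is

$$z^{k+1}=T_{C_{r(k)},C_{\ell(k)}}(z^k), \tag{1.1}$$

with one of three rules for choosing the indices.

**Definition 1.1** (Control sequences). Iteration (1.1) is called

1. *Algorithm 1* if, for some $Q$, any $Q$ consecutive values of $\ell$ include all indices;
2. *Algorithm 2* if $\ell(k)$ maximizes $\operatorname{dist}(z^k,C_i)$ and $r(k)$ maximizes $\operatorname{dist}(P_{C_{\ell(k)}}z^k,C_i)$ over $i$;
3. *Algorithm 3* if $C_i=\{f_i\le0\}$ with $f_i:\mathbb R^n\to\mathbb R$ convex, $\ell(k)$ maximizes $f_i(z^k)$, and $r(k)$ maximizes $f_i(P_{C_{\ell(k)}}z^k)$.

Ties are broken arbitrarily.

Each algorithm converges to some $\bar z\in C$ [7, Thms. 3.11, 3.13, 3.14]. Write

$$d_k:=\|z^k-\bar z\|,\qquad \rho:=\limsup_{k\to\infty} d_k^{1/k}.$$

Under an error bound with constant $\omega$, Algorithm 2 satisfies $\rho\le1-\omega^2$, and Algorithm 3 satisfies an analogous bound [7, Thms. 4.10, 4.17]. The main results of that paper [7, Thms. 4.21, 4.23] state that both converge superlinearly when $\operatorname{int}C\ne\emptyset$ and the boundaries are differentiable near $\bar z$.

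Guigues, Behling and Henarejos [13] later studied a relaxed s-cCRM. They obtain linear rates for all three controls, and their superlinear analysis relies on the statements of [7]. Other methods achieve superlinear rates for $m$ sets by projecting onto intersections of many supporting halfspaces [4, 14].

The superlinear statements of [7] are false for $m\ge3$. The proof of [7, Lem. 4.19] bounds $\operatorname{dist}(z^{k+1},C)$ by a multiple of the distance to $C_{\ell(k)}$, whereas the error bound involves $C_{\ell(k+1)}$. Theorem 3.2 and Example 5.1 give a counterexample that works for every control and survives perturbation of the data. The two-set results of [8, 10] are unaffected.

The best valid estimate in [7] for Algorithm 2 is therefore $1-\omega^2$. We improve it without changing the algorithm, and we show where no improvement is possible. Below, $t_+:=\max\{t,0\}$.

| Sets active at $\bar z$ | Worst value of $\rho$ for Algorithm 2 | Reference |
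|---|---|---|
| At most three, smooth | exactly $(1-3\omega^2)_+/(1+3\omega^2)$ | Thm. 4.4, Ex. 5.2 |
| Any number, smooth, independent normals | between $(1-4\omega^2)_+$ and $e^{-2\sqrt2\,\omega^2}$ | Cor. 4.9, Ex. 5.3 |
| Unrestricted | supremum equal to $1-\omega^2$ | Prop. 4.1, Ex. 5.4 |

For small $\omega$, the first two rows divide the guaranteed number of iterations per digit by about $6$ and $2\sqrt2$. By the first row, $\rho=0$ is guaranteed for three smooth sets precisely when $\omega\ge1/\sqrt3$. The second row follows from Theorem 4.8, which needs no smoothness. We also find the sharp three-set constant for Algorithm 3.

Section 2 collects preliminaries. Section 3 describes one iteration and proves the lower bound for arbitrary controls. Section 4 contains the upper bounds, and Section 5 the examples.

## 2 Preliminaries

We write $N_A(p)$ for the normal cone of a closed convex set $A$ at $p\in A$. The set $C_i$ is *active* at $\bar z\in C$ if $\bar z\notin\operatorname{int}C_i$. An active set is *smooth* at $\bar z$ if $N_{C_i}(\bar z)=\mathbb R_+a_i$ for a unit vector $a_i$. This holds when $C_i$ has interior points and a differentiable boundary near $\bar z$.

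**Definition 2.1** (Error bounds [7]). Conditions EB1 and EB2 hold at $\bar z\in C$, with constants $\omega,\omega_2\in(0,1)$, if for all $z\notin C$ near $\bar z$, respectively,

$$\omega\operatorname{dist}(z,C)\le\max_i\operatorname{dist}(z,C_i),\qquad \omega_2\operatorname{dist}(z,C)\le\max_if_i(z).$$

If $\operatorname{int}C\neq\emptyset$, then EB1 holds for some $\omega$ [5, Cor. 5.14].

A sequence $\{x^j\}$ is *Fejér monotone* with respect to $C$ if $\|x^j-x\|$ is nonincreasing for each $x\in C$. The next lemma is essentially contained in [6].

**Lemma 2.2** (Direction of approach). *Let $\{x^j\}$ be Fejér monotone with respect to $C$, with $x^j\to\bar z\in C$ and $x^j\ne\bar z$. Then all cluster points of $(x^j-\bar z)/\|x^j-\bar z\|$ lie in $N_C(\bar z)$, and $\operatorname{dist}(x^j,C)/\|x^j-\bar z\|\to1$.*

*Proof.* For $x\in C$, the inequality $\|\bar z-x\|\le\|x^j-x\|$ means $2\langle x^j-\bar z,x-\bar z\rangle\le\|x^j-\bar z\|^2$. Dividing by $\|x^j-\bar z\|$ shows that each cluster point $v$ lies in $N_C(\bar z)$. Then $\langle v,x^j-\bar z\rangle\le\operatorname{dist}(x^j,C)\le\|x^j-\bar z\|$, which gives the limit along every subsequence whose directions converge. ∎

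The following facts are also standard.

**Lemma 2.3** (Linearization). *Let $A$ be closed and convex, and let $\bar z\in A$.*

*(i) If $p^j\to\bar z$ in $A$ and $b^j\in N_A(p^j)$ are unit vectors, then the cluster points of $\{b^j\}$ lie in $N_A(\bar z)$, and $0\le\langle b^j,p^j-\bar z\rangle=o(\|p^j-\bar z\|)$.*

*(ii) If $N_A(\bar z)=\mathbb R_+a$ with $\|a\|=1$, $t_j\downarrow0$ and $y^j\to y$, then*

$$\frac{P_A(\bar z+t_jy^j)-\bar z}{t_j}\to y-\langle a,y\rangle_+a .$$

*Proof.* (i) If $b^j\to b$ along a subsequence, passing to the limit in the definition of a normal vector gives $b\in N_A(\bar z)$. Hence $0\le\langle b^j,p^j-\bar z\rangle\le\langle b^j-b,p^j-\bar z\rangle$.

(ii) Along a subsequence with $\bar z+t_jy^j\in A$ we have $\langle a,y\rangle\le0$, and the claim is clear. Otherwise write $\bar z+t_jy^j=p^j+\delta_jb^j$, where $p^j$ is the projection, $\delta_j>0$ and $\|b^j\|=1$. Since $\|p^j-\bar z\|=O(t_j)$, part (i) gives $b^j\to a$ and $\delta_j/t_j\to\langle a,y\rangle$. ∎

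## 3 Analysis of the s-cCRM iteration for the multiset case

### 3.1 One iteration as three steps

We refine the sequence (1.1) by setting

$$w^{3k}:=z^k,\qquad w^{3k+1}:=P_{C_{\ell(k)}}w^{3k},\qquad w^{3k+2}:=P_{C_{r(k)}}w^{3k+1}.$$

*Step $j$* leads from $w^j$ to $w^{j+1}$. Steps $3k$ and $3k+1$ are *selection steps*, and step $3k+2$ is the *circumcenter step*. The next lemma recasts the geometry found in [8, Sect. 2].

**Lemma 3.1** (Representation of the steps). *For any control and $j\in\{3k,3k+1,3k+2\}$,*

$$w^j-w^{j+1}=\sum_{\nu\in I_j}t_\nu b_\nu,\qquad t_\nu>0,\qquad\langle b_\nu,w^{j+1}-p_\nu\rangle=0. \tag{3.1}$$

*Here $b_\nu$ is a unit normal to $C_{\ell(k)}$ or $C_{r(k)}$ at $p_\nu$, and $\|p_\nu-x\|\le\|w^j-x\|$ for all $x\in C$. A selection step has at most one term. The circumcenter step has no term if $w^{3k+2}\in C_{\ell(k)}$. Otherwise it has one term for each of the two sets, and the two normals are linearly independent.*

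*Proof.* For selection steps, take $p_\nu=w^{j+1}$. For the circumcenter step, put $A=C_{r(k)}$, $B=C_{\ell(k)}$, $w'=w^{3k+1}$ and $w=w^{3k+2}$. If $w\in B$, then $z^{k+1}=w$. Otherwise let

$$p=P_Bw,\quad y=\tfrac12(w+p),\quad q=P_Ay,\quad u=y-p=w-y\ne0,\quad v=y-q .$$

Since $w'\in B$, we have $\langle u,w'-p\rangle\le0$, so $\langle w'-w,y-w\rangle\ge2\|u\|^2>0$. As $w=P_Aw'$, this forces $y\notin A$, that is, $v\neq0$. Since $w\in A$, we have $\langle v,w-q\rangle\le0$, so $\langle u,v\rangle\le-\|v\|^2<0$. For $x\in C$, both $\langle u,x-y\rangle$ and $\langle v,x-y\rangle$ are negative. Thus $u$ and $v$ are not antiparallel, and so they are independent.

Because $P_By=p$, the circumcenter is $z^{k+1}=y-\theta_1u-\theta_2v$, where

$$\langle\theta_1u+\theta_2v,u\rangle=\|u\|^2,\qquad\langle\theta_1u+\theta_2v,v\rangle=\|v\|^2 .$$

The inverse of the Gram matrix of $u,v$ has positive entries, so $\theta_1,\theta_2>0$. Hence $w-z^{k+1}=(1+\theta_1)u+\theta_2v$ and $\langle u,z^{k+1}-p\rangle=\langle v,z^{k+1}-q\rangle=0$. The bounds on $\|p-x\|$ and $\|q-x\|$ follow from nonexpansiveness. ∎

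Define

$$s_j:=\sum_{\nu\in I_j}t_\nu,\qquad e_j:=\|w^j-w^{j+1}\|^2\le s_j^2 .$$

At a selection step, $s_j$ is the distance from $w^j$ to the selected set, and $e_j=s_j^2$. By (3.1), every $x\in C$ satisfies

$$\|w^j-x\|^2-\|w^{j+1}-x\|^2=e_j+2\sum_{\nu\in I_j}t_\nu\langle b_\nu,p_\nu-x\rangle\ge e_j. \tag{3.2}$$

So $\{w^j\}$ is Fejér monotone with respect to $C$, and it stops moving once it enters $C$.

### 3.2 A lower bound for every control sequence

**Theorem 3.2** (Failure of superlinear convergence). *Let $m\ge3$, let $U$ be a closed ball centered at a point of $C$, and let $c>0$. Suppose that $\langle b,b'\rangle\le-c$ whenever $b,b'$ are unit normals to two different sets at points of $U$. Put $D(z):=\max_i\operatorname{dist}(z,C_i)$. If $z^0\in U\setminus\bigcup_iC_i$, then for every control,*

$$\operatorname{dist}(z^k,C)\ge D(z^k)\ge\Big(\frac c{1+c}\Big)^kD(z^0)>0 .$$

*Proof.* By (3.2) and Lemma 3.1, all $w^j$ and $p_\nu$ lie in $U$. We show by induction that $w^j\notin\operatorname{int}C_i$ for all $i$. If $C_i$ contributes a term to step $j$, then $w^{j+1}$ lies on a supporting hyperplane of $C_i$. Otherwise let $p=P_{C_i}w^j\in U$. By the induction hypothesis there is a unit $b\in N_{C_i}(p)$ with $\langle b,w^j-p\rangle=\operatorname{dist}(w^j,C_i)$. Then (3.1) gives

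$$\operatorname{dist}(w^{j+1},C_i)\ge\langle b,w^{j+1}-p\rangle\ge\operatorname{dist}(w^j,C_i)+cs_j\ge0. \tag{3.3}$$

In both cases $w^{j+1}\notin\operatorname{int}C_i$.

Now choose $i\notin\{\ell(k),r(k)\}$ and add (3.3) over the three steps of iteration $k$. As $D$ is $1$-Lipschitz,

$$D(z^{k+1})\ge c\|z^{k+1}-z^k\|\ge c\big(D(z^k)-D(z^{k+1})\big),$$

and the claim follows. ∎

## 4 Linear and superlinear convergence rate

In this section, $\{z^k\}$ is generated by Algorithm 2 or 3, never enters $C$, and has limit $\bar z$. Then no $w^j$ lies in $C$, and some set is active at $\bar z$. We assume that EB1 holds at $\bar z$ with constant $\omega$. For Algorithm 3 we also assume EB2, as in [7].

### 4.1 Error bounds and the inner measure

Let $\gamma:=\omega$ for Algorithm 2. For Algorithm 3, let $\gamma:=\omega_2/\Lambda$, where $\Lambda$ is a Lipschitz constant of all $f_i$ on a ball around $\bar z$. On that ball $f_i\le\Lambda\operatorname{dist}(\cdot,C_i)$. Hence, for both algorithms,

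$$s_j\ge\gamma\operatorname{dist}(w^j,C)\quad\text{at all sufficiently late selection steps.} \tag{4.1}$$

We first observe that the R-linear constants of [7] are Q-linear constants. For two sets, Q-linear convergence of the iterates appears in [3].

**Proposition 4.1** (Q-linear convergence). *We have $\limsup_k d_{k+1}/d_k\le1-\gamma^2$.*

*Proof.* By (3.2), $\operatorname{dist}^2(w^{j+1},C)\le\operatorname{dist}^2(w^j,C)-e_j$. Using (4.1) twice, we get $\operatorname{dist}(z^{k+1},C)\le(1-\gamma^2)\operatorname{dist}(z^k,C)$ for large $k$. Now apply Lemma 2.2. ∎

The sharper bounds use a local version of the inner measure of a cone, which Goffin [12] employed for linear inequalities.

**Definition 4.2** (Inner measure). Let $\mathcal N$ be the compact set of unit vectors in $\bigcup_iN_{C_i}(\bar z)$. We set $\mu:=\operatorname{dist}(0,\operatorname{conv}\mathcal N)$.

If $\mu>0$, normalizing the shortest element of $\operatorname{conv}\mathcal N$ gives a unit vector $g$ with

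$$\langle a,g\rangle\ge\mu\quad\text{for all }a\in\mathcal N. \tag{4.2}$$

**Lemma 4.3** (Lower bounds on $\mu$).

*(i) If $C$ contains a ball with center $x$ and radius $\delta>0$, then $\mu\ge\delta/\|\bar z-x\|$.*

*(ii) If the active sets are smooth at $\bar z$ with linearly independent normals, then $\mu\ge\omega$.*

*Proof.* (i) Every $a\in\mathcal N$, and hence every $a\in\operatorname{conv}\mathcal N$, satisfies $\langle a,\bar z-x\rangle\ge\delta$.

(ii) Choose $h$ with $\langle a_i,h\rangle=1$ for all active $i$. By Lemma 2.3(ii), $\max_i\operatorname{dist}(\bar z+th,C_i)=t+o(t)$ as $t\downarrow0$. Each $b\in\operatorname{conv}\mathcal N$ lies in $N_C(\bar z)$ and has $\langle b,h\rangle=1$, so $\operatorname{dist}(\bar z+th,C)\ge t/\|b\|$. Thus EB1 gives $\omega\le\|b\|$. ∎

### 4.2 The exact rate for three active sets

Define

$$\sigma_*:=\frac{(1-3\omega^2)_+}{1+3\omega^2}\ \text{ for Algorithm 2},\qquad\sigma_*:=\frac{(1-3\omega^2)_+}{1-\omega^2}\ \text{ for Algorithm 3}.$$

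The second constant, unlike $1-\gamma^2$, does not depend on the functions that represent the sets.

**Theorem 4.4** (Rate of s-cCRM for three active sets). *Let $m$ be arbitrary. Suppose that at most three sets are active at $\bar z$, and that they are smooth there. Then $\rho\le\sigma_*$. More precisely:*

*(i) with at most two active sets, $d_{k+1}/d_k\to0$;*

*(ii) with three linearly dependent normals, $d_{k+2}/d_k\to0$;*

*(iii) with three linearly independent normals, $\limsup_kd_{k+N}/d_k\le\sigma_*^{N-3}$ for every $N\ge4$.*

No interior point of $C$ is assumed. Part (i) is essentially the two-set theorem of [8].

*Proof.* Let $L$ be the span of the active normals. If $h\perp L$, then EB1 and Lemma 2.3(ii) give $\operatorname{dist}(\bar z\pm th,C)=o(t)$, so $h\perp N_C(\bar z)$. Hence $N_C(\bar z)\subset L$.

*Step 1: the limit iteration.* Fix $N\ge1$ and suppose that $\lambda:=\limsup_k d_{k+N}/d_k>0$. Choose a subsequence of indices $k$ that realizes $\lambda$ and has the following properties:

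- For $0\le j<N$, the indices $\ell_j:=\ell(k+j)$ and $r_j:=r(k+j)$ do not depend on $k$, and neither does the number of terms in the corresponding circumcenter step.
- For $0\le\iota\le3N$, the vectors $(w^{3k+\iota}-\bar z)/d_k$ converge.

Let $y$ be one of these limits. Then $\lambda\le\|y\|\le1$. By Lemma 2.2, $y\in L$ and $\operatorname{dist}(w^{3k+\iota},C)/d_k\to\|y\|$. By Lemma 2.3(ii), $\operatorname{dist}(w^{3k+\iota},C_i)/d_k\to\langle a_i,y\rangle_+$ for active $i$. The distances to inactive sets are eventually zero.

Say that $y$ *violates* $i$ if $\langle a_i,y\rangle>0$. By EB1, every limit violates some active index. By (4.1), each selected index is active and is violated by the limit from which its step starts. For Algorithm 2, it maximizes $\langle a_i,y\rangle$.

Let $x^j$ be the limit of $(z^{k+j}-\bar z)/d_k$. With $\ell=\ell_j$ and $r=r_j$, the next two limits are

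$$x'=x^j-\langle a_\ell,x^j\rangle a_\ell,\qquad x''=x'-\langle a_r,x'\rangle a_r .$$

Since $\langle a_\ell,x'\rangle=0<\langle a_r,x'\rangle$, the vectors $a_\ell$ and $a_r$ are independent.

If the circumcenter step has no term, then $x^{j+1}=x''$ and $\langle a_\ell,x''\rangle\le0$. If it has two terms, their normals tend to $a_\ell$ and $a_r$, so their coefficients are $O(d_k)$. Moreover, (3.1) and Lemma 2.3(i) give $\langle b_\nu,z^{k+j+1}-\bar z\rangle=o(d_k)$. In that case, therefore,

$$x^{j+1}\text{ is the orthogonal projection of }x^j\text{ onto }\{a_\ell,a_r\}^\perp. \tag{4.3}$$

In both cases $x^{j+1}$ violates neither $\ell$ nor $r$. With at most two active sets this is impossible, and taking $N=1$ proves (i).

*Step 2: the selected normals form an obtuse angle.* Suppose three sets are active, and let $1\le j<N$. The point $x^j$ violates only the index not used in iteration $j-1$, so this index is $\ell=\ell_j$. Thus

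$$\langle a_r,x^j\rangle\le0<\langle a_r,x'\rangle=\langle a_r,x^j\rangle-\langle a_\ell,x^j\rangle\langle a_\ell,a_r\rangle ,$$

which gives $\langle a_\ell,a_r\rangle<0$. Then $\langle a_\ell,x''\rangle>0$, so (4.3) holds. For $N=2$, the nonzero vector $x^2\in L$ is orthogonal to two independent vectors of $L$. Hence $\dim L=3$, which proves (ii).

*Step 3: the contraction factor.* Let $\dim L=3$ and $3\le j<N$. Write $\ell=\ell_j$ and $r=r_j$, and let $q$ be the third index. Iteration $j-1$ used the pair $\{r,q\}$. By Step 2, there are $\varphi,\psi\in(0,\pi/2)$ and unit vectors $u,v\perp a_r$ with

$$a_\ell=\cos\varphi\,u-\sin\varphi\,a_r,\qquad a_q=\cos\psi\,v-\sin\psi\,a_r .$$

By (4.3), $x^j$ lies in the plane spanned by $u$ and $v$, with $x^j\perp v$ and $\langle x^j,u\rangle>0$. Also $x^{j+1}=x^j-\langle x^j,u\rangle u$. Since $x^{j+1}$ violates $q$, we have $\sigma:=-\langle u,v\rangle\in(0,1)$. In this plane the lines $v^\perp$ and $u^\perp$ meet at an angle with cosine $\sigma$, so

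$$\|x^{j+1}\|=\sigma\|x^j\| .$$

Put $X:=\sec\varphi+\tan\varphi>1$ and $Y:=\sec\psi+\tan\psi>1$. Since $u=\sec\varphi\,a_\ell+\tan\varphi\,a_r$, Lemma 4.3(ii) and (4.2) give $\langle u,g\rangle\ge\omega X$. Likewise $\langle v,g\rangle\ge\omega Y$. Bessel's inequality for the orthogonal vectors $a_r$ and $u+v$ yields

$$\frac1{\omega^2}\ge1+\frac{(X+Y)^2}{2(1-\sigma)}\ge1+\frac{2XY}{1-\sigma}. \tag{4.4}$$

As $XY>1$, we obtain $\sigma\le(1-3\omega^2)/(1-\omega^2)$. This is the bound required for Algorithm 3.

*Step 4: the gain from Algorithm 2.* For $2\le t<N$, the point $x^t$ is orthogonal to the two normals other than $a_{\ell_t}$. By the formula for $x'$, the index $r_t$ therefore minimizes $\langle a_i,a_{\ell_t}\rangle$ over the active $i\ne\ell_t$.

For $t=j$ this gives $\langle a_\ell,a_r\rangle\le\langle a_\ell,a_q\rangle$. For $t=j-1$ there are two cases. If $\ell_{j-1}=q$, then $\langle a_q,a_r\rangle\le\langle a_\ell,a_q\rangle$. If $\ell_{j-1}=r$, then $\langle a_q,a_r\rangle\le\langle a_\ell,a_r\rangle\le\langle a_\ell,a_q\rangle$. In both cases,

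$$\sin\varphi\sin\psi-\sigma\cos\varphi\cos\psi=\langle a_\ell,a_q\rangle\ge\max\{-\sin\varphi,-\sin\psi\}.$$

Equivalently, $\sigma\le Y\tan\varphi$ and $\sigma\le X\tan\psi$. Adding these, with $2\tan\varphi=X-1/X$ and $2\tan\psi=Y-1/Y$, we find

$$4\sigma\le2XY-\frac YX-\frac XY\le2XY-2 .$$

So $XY\ge1+2\sigma$, and (4.4) gives $\omega^{-2}\ge3(1+\sigma)/(1-\sigma)$. That is, $\sigma\le(1-3\omega^2)/(1+3\omega^2)$.

For either algorithm we conclude that $\lambda=\|x^N\|\le\sigma_*^{N-3}$, which is (iii). Hence $\rho\le\sigma_*^{1-3/N}$, and we let $N\to\infty$. In cases (i) and (ii), $\rho=0$. ∎

### 4.3 An improved rate for any number of sets

The constant $1-\omega^2$ comes from estimating each projection separately. We now compare a step with all later ones, through the tails

$$S_j:=\sum_{i\ge j}s_i,\qquad E_j:=\sum_{i\ge j}e_i .$$

Playing a sum of step lengths against a sum of their squares is an idea from the analysis of greedy approximation [11, 15].

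**Lemma 4.5** (Tail estimate). *If $0<\kappa<\mu$, then for all large $j$,*

$$\kappa S_j\le\sqrt{E_j}\le\|w^j-\bar z\|\le S_j<\infty .$$

*Proof.* Put $\delta_j:=\|w^j-\bar z\|$ and fix $\kappa'\in(\kappa,\mu)$. By Lemma 2.3(i) and (4.2), the normals of all late steps satisfy $\langle b_\nu,g\rangle\ge\kappa'$. Summing (3.1) gives $\kappa'S_j\le\delta_j\le S_j$. Summing (3.2) with $x=\bar z$ gives

$$\delta_j^2=E_j+2\sum_{i\ge j}\sum_{\nu\in I_i}t_\nu\langle b_\nu,p_\nu-\bar z\rangle .$$

All these $p_\nu$ lie within $\delta_j$ of $\bar z$. By Lemma 2.3(i), the double sum is nonnegative and is $o(\delta_j)S_j=o(\delta_j^2)$. Hence $E_j\le\delta_j^2$ and $E_j/\delta_j^2\to1$. ∎

**Lemma 4.6** (Window inequality). *For Algorithm 2, every selection step $j$ and every $J\ge j$ satisfy*

$$\sum_{i=j}^Je_i\le2s_j\sum_{i=j}^Js_i. \tag{4.5}$$

*Proof.* Each set lies within distance $s_j$ of $w^j$. So for $\nu\in I_i$ we have $\langle b_\nu,w^j-w^{i+1}\rangle=\langle b_\nu,w^j-p_\nu\rangle\le s_j$. Therefore

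$$2s_js_i\ge2\langle w^i-w^{i+1},w^j-w^{i+1}\rangle=e_i+\|w^j-w^{i+1}\|^2-\|w^j-w^i\|^2 .$$

Sum over $i=j,\dots,J$. ∎

The next lemma concerns only real numbers. Its proof uses the pool-adjacent-violators construction of [2].

**Lemma 4.7** (Counting steps). *Let $(s_j,e_j)$, $1\le j\le K$, be positive pairs with $e_j\le s_j^2$. Suppose that their tail sums satisfy $E_j\ge\kappa^2S_j^2$ for all $j$, where $\kappa>0$. Let $G$ be a set of indices $j$ for which $e_j=s_j^2$ and (4.5) holds whenever $j\le J\le K$. Then*

$$|G|\le\frac{\sqrt2}{\kappa^2}\Big(1+\frac12\log\frac{S_1}{S_K}\Big).$$

*Proof.* A *block* is a set of consecutive indices. Its *length* is $x=\sum s_i$ and its *slope* is $\sigma=\sum e_i/x$, with sums taken over the block. Note that $\sigma\le x$.

For $j=K,K-1,\dots,1$, we partition $\{j,\dots,K\}$ into blocks whose slopes strictly decrease from left to right. To do so, place $\{j\}$ in front of the previous partition. Then merge the first block with the second for as long as its slope does not exceed that of the second. Let $\Phi$ be the sum of $x/\sigma$ over the current blocks.

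*Lower bound on $\Phi$.* If inserting $j$ causes no merge, then $\Phi$ grows by $s_j^2/e_j\ge1$. Otherwise, suppose it absorbs blocks with lengths $x_1,\dots,x_q$ and slopes $\sigma_1>\dots>\sigma_q$. Let $\sigma$ be the resulting slope, and put $s=s_j$ and $\tau=e_j/s_j$. Then $\tau\le\sigma\le\sigma_q$ and $\sum_ix_i(\sigma_i-\sigma)=s(\sigma-\tau)$. So $\Phi$ grows by

$$\Delta=\frac s\sigma+\sum_{i=1}^q\frac{x_i(\sigma_i-\sigma)}{\sigma\sigma_i}\ge\frac s\sigma+\frac{s(\sigma-\tau)}{\sigma\sigma_1}>0 .$$

If $j\in G$, then $\tau=s\le\sigma_1$, and (4.5) gives $\sigma\le2s$. Hence

$$\Delta\ge\frac s\sigma\Big(1-\frac s{\sigma_1}\Big)+\frac s{\sigma_1}\ge\frac12+\frac s{2\sigma_1}.$$

Applied to $j$ together with the first absorbed block, (4.5) reads $s^2+\sigma_1x_1\le2s(s+x_1)$. Since $x_1\ge\sigma_1$, we get $\sigma_1\le2s+s^2/\sigma_1$, that is, $s/\sigma_1\ge\sqrt2-1$. Thus $\Delta\ge1/\sqrt2$. The final partition therefore has $\Phi\ge|G|/\sqrt2$.

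*Upper bound on $\Phi$.* Now let $x_i,\sigma_i$, $1\le i\le q$, describe the final partition, and let block $i$ start at $j_i$. Put

$$U_i=S_{j_i},\qquad F_i=E_{j_i}-\kappa^2U_i^2\ge0,\qquad U_{q+1}=F_{q+1}=0,\qquad\theta_i=\kappa^2(U_i+U_{i+1}).$$

Then $x_i=U_i-U_{i+1}$ and $x_i(\sigma_i-\theta_i)=F_i-F_{i+1}$. Convexity of $t\mapsto1/t$ and summation by parts give

$$\sum_{i=1}^q\frac{x_i}{\theta_i}-\Phi\ge\sum_{i=1}^q\frac{F_i-F_{i+1}}{\sigma_i^2}=\frac{F_1}{\sigma_1^2}+\sum_{i=2}^qF_i\Big(\frac1{\sigma_i^2}-\frac1{\sigma_{i-1}^2}\Big)\ge0 .$$

Finally, $(a-b)/(a+b)\le\frac12\log(a/b)$ for $a\ge b>0$, and $U_q\ge S_K$. Hence

$$\kappa^2\Phi\le\sum_{i=1}^q\frac{U_i-U_{i+1}}{U_i+U_{i+1}}\le1+\frac12\log\frac{S_1}{S_K}.$$

Combining the two bounds on $\Phi$ proves the lemma. ∎

**Theorem 4.8** (Rate of s-cCRM without smoothness). *Suppose that $\mu>0$, as is the case when $\operatorname{int}C\neq\emptyset$. Then Algorithms 2 and 3 satisfy $\rho\le(1-\gamma\mu)^2$. Algorithm 2 also satisfies*

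$$\rho\le\exp(-2\sqrt2\,\mu^2).$$

*Proof.* Fix $\kappa\in(0,\mu)$. By (4.1) and Lemmas 2.2 and 4.5, selection steps satisfy

$$S_{j+1}=S_j-s_j\le(1-\gamma\kappa+o(1))S_j .$$

There are two such steps per iteration, and $d_k\le S_{3k}$. Hence $\rho\le(1-\gamma\kappa)^2$.

For Algorithm 2, choose $k_0$ so that Lemma 4.5 holds for $j\ge3k_0$, and let $k>k_0$. List the pairs $(s_j,e_j)$ with $3k_0\le j<3k$ and $s_j>0$, and append the pair $(S_{3k},E_{3k})$. These pairs are positive by Lemmas 3.1 and 4.5, and their tail sums are the original ones. By Lemma 4.6, including its limit as $J\to\infty$, we may apply Lemma 4.7 with $G$ consisting of the $2(k-k_0)$ selection steps. It gives

$$d_k\le S_{3k}\le S_{3k_0}\exp\big(2-2\sqrt2\,\kappa^2(k-k_0)\big).$$

Letting $\kappa\uparrow\mu$ proves both bounds. ∎

**Corollary 4.9** (Independent normals). *Suppose the active sets are smooth at $\bar z$ with linearly independent normals. Then Algorithm 2 satisfies*

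$$\rho\le\min\big\{(1-\omega^2)^2,\ \exp(-2\sqrt2\,\omega^2)\big\},$$

*and Algorithm 3 satisfies $\rho\le(1-\gamma^2)^2$.*

*Proof.* Combine Theorem 4.8 with Lemma 4.3(ii). For Algorithm 3, EB2 implies the inequality in EB1 with constant $\gamma$, so $\mu\ge\gamma$. ∎

**Remark 4.10.** The proof of Theorem 4.8 remains valid if the circumcenter steps are omitted. Plain projection onto the farthest set thus has R-linear constant at most $\exp(-\sqrt2\,\mu^2)$ per projection. In terms of the same quantity, the classical one-step argument of Agmon [1] and Goffin [12] gives $\sqrt{1-\mu^2}\approx\exp(-\mu^2/2)$.

## 5 Examples

**Example 5.1** (Three balls). In $\mathbb R^3$, let

$$v_1=(3,-1,-1),\quad v_2=(-1,3,-1),\quad v_3=(-1,-1,3),\quad f_i(z)=\|z+v_i\|^2-11,$$

and $C_i=\{f_i\le0\}$. With $\mathbf 1=(1,1,1)$, we have $f_i(t\mathbf 1)=2t+3t^2$. So for small $t>0$, the point $-t\mathbf 1$ lies in $\operatorname{int}C$ and $t\mathbf 1$ lies in none of the balls. Both error bounds hold, since $f_i\ge\operatorname{dist}(\cdot,C_i)$ outside $C_i$. All hypotheses of [7, Thms. 4.21, 4.23] are met.

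The unit normals at $0$ have pairwise inner products $-5/11$. For small $t$, Theorem 3.2 therefore applies with $c=2/5$ on the ball with center $-t\mathbf 1$ and radius $4t$. Every start near $t\mathbf 1$ gives $\rho\ge2/7$, for each of the three algorithms. All inequalities used are strict, so the same holds for all ellipsoids whose defining quadratics are close to the $f_i$.

The remaining examples use halfspaces $C_i=\{z:\langle a_i,z\rangle\le0\}$ with unit normals. For these,

$$\operatorname{dist}(z,C)=\max\{\langle v,z\rangle:v\in\operatorname{cone}\{a_i\},\ \|v\|\le1\}.$$

Hence EB1 holds on all of $\mathbb R^n$ if

$$\text{each such }v\text{ equals }\textstyle\sum_i\lambda_ia_i\text{ with }\lambda_i\ge0\text{ and }\sum_i\lambda_i\le1/\omega. \tag{5.1}$$

In particular, if $\langle a_i,h\rangle=1$ for all $i$, then $-h\in\operatorname{int}C$ and EB1 holds with $\omega=1/\|h\|$.

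**Example 5.2** (Theorem 4.4 is sharp). Let $\omega<1/\sqrt3$. Take unit vectors $a_3,u,v\in\mathbb R^3$ with $u,v\perp a_3$ and $\langle u,v\rangle=-\sigma\in(-1,0)$. For $\varphi\in(0,\pi/2)$, put $X=\sec\varphi+\tan\varphi$ and

$$a_1=\cos\varphi\,u-\sin\varphi\,a_3,\qquad a_2=\cos\varphi\,v-\sin\varphi\,a_3,\qquad h=a_3+\frac{X(u+v)}{1-\sigma}.$$

Then $\langle a_i,h\rangle=1$ for all $i$, and $\|h\|^2=1+2X^2/(1-\sigma)$.

Start from $z^0\perp a_2,a_3$ with $\langle a_1,z^0\rangle>0$, so that $\ell(0)=1$. If $r(0)=3$, Lemma 3.1 shows that $z^1$ is the projection of $z^0$ onto $\{a_1,a_3\}^\perp$. Then $\|z^1\|=\sigma\|z^0\|$, and the configuration repeats with $1$ and $2$ exchanged.

For Algorithm 2, take $\sigma=\sigma_*$ and $\sin\varphi=\sigma/(1+\sigma)$. Then $X^2=1+2\sigma$ and $\|h\|=1/\omega$. All three pairwise inner products equal $-\sin\varphi$, so by symmetry both choices of $r(k)$ give the same factor. Thus $d_k=\sigma_*^kd_0$.

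For Algorithm 3, take any $\sigma\in(0,\sigma_*)$. Then $1+2/(1-\sigma)<\omega^{-2}$, so some $\varphi$ gives $\|h\|=1/\omega$. Let $f_i=\langle a_i,\cdot\rangle$ for $i=1,2$, and $f_3=M\langle a_3,\cdot\rangle$ with $M\sin\varphi>1$. Then EB2 holds, $r(k)=3$ for all $k$, and $d_k=\sigma^kd_0$.

**Example 5.3** (Four independent normals). Let $\omega<1/2$ and $c=1-4\omega^2$. In $\mathbb R^4$, place the pairs $a_1,a_2$ and $a_3,a_4$ in orthogonal planes, with $\langle a_1,a_2\rangle=\langle a_3,a_4\rangle=-c$. The vector $h=\sum_ia_i/(1-c)$ satisfies $\langle a_i,h\rangle=1$ and $\|h\|=1/\omega$. The two selection steps of Algorithm 2 transform the vector $(\langle a_i,z\rangle)_i$ as follows:

$$(1,0,\sqrt c,0)\mapsto(0,c,\sqrt c,0)\mapsto c\,(0,1,0,\sqrt c).$$

The circumcenter step does not move the point. By symmetry, this start gives $d_k=(1-4\omega^2)^kd_0$.

**Example 5.4** (Proposition 4.1 is sharp). Given $\omega\in(0,1)$ and $0<\tau<1-\omega^2$, we construct finitely many halfspaces in $\mathbb R^4$ that have a common interior point, satisfy EB1 with constant $\omega$, and give $d_k=\tau^k$.

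Put $\beta=\sqrt\tau$ and $\alpha=\sqrt{1-\tau}$, and fix $\alpha'\in(\omega,\alpha)$. For $j$ modulo $4$, define the unit vectors

$$u_j=\Big(\sqrt{1-\beta}\cos\tfrac{j\pi}2,\ \sqrt{1-\beta}\sin\tfrac{j\pi}2,\ \sqrt\beta,\ 0\Big),\qquad a_j=\frac{u_j-\beta u_{j+1}}\alpha .$$

The inner products of $a_j$ with $u_j,u_{j+1},u_{j+2},u_{j+3}$ are, in this order,

$$\alpha,\qquad0,\qquad-\frac{(1-\beta)^2}\alpha,\qquad\frac{2\beta(1-\beta)}\alpha<\alpha. \tag{5.2}$$

We add further normals that secure the error bound but are never selected. Call a unit vector $v$ *bad* if $\langle v,u_j\rangle\ge\alpha$ for some $j$. Its third coordinate then satisfies $v_3\ge\eta:=\alpha-\sqrt{1-\beta}>0$. The line through $\alpha'v$ parallel to the fourth axis meets the unit sphere in two points $v^\pm$. These are not bad, their third coordinates are at least $\alpha'\eta$, and $\alpha'v$ lies between them. For small $\delta>0$, the cone

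$$K=\{v:v_3\ge\delta\max(|v_1|,|v_2|,|v_4|)\}$$

therefore contains all $a_j$ and all such $v^\pm$.

Triangulate the cube $K\cap\{v_3=1\}$ so finely that the normalized vertices of each simplex have pairwise inner products at least $(\omega/\alpha')^2$. Every $v\in K$ with $\|v\|\le1$ is then a nonnegative combination of normalized vertices, with coefficient sum at most $\alpha'/\omega$. Replace each bad normalized vertex $v$ by $v^+$ and $v^-$, and add $a_0,\dots,a_3$. The resulting normals generate $K$ and satisfy (5.1). Their third coordinates are positive, so $(0,0,-1,0)\in\operatorname{int}C$.

By (5.2), the unique most violated constraint at a positive multiple of $u_j$ has normal $a_j$. The selection steps thus send $u_j$ to $\beta u_{j+1}$ and then to $\beta^2u_{j+2}$. The last point satisfies the first constraint, so the circumcenter step does not move it. From $z^0=u_0$, Algorithm 2 produces $z^k=\tau^ku_{2k}$. So does Algorithm 3 with $f_i=\langle a_i,\cdot\rangle$, for which $\gamma=\omega$.

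## 6 Concluding remarks

Smoothness and a Slater point do not make s-cCRM superlinear once three sets are active. By Example 5.4, these hypotheses alone do not even lower the constant $1-\omega^2$. A bound of three on the number of active sets does lower it, and so does independence of their normals.

We have determined the worst-case rate for three smooth active sets and for unrestricted families. For arbitrarily many independent normals we have not found the exact constant: the largest $c$ for which $\rho\le\exp(-c\,\omega^2)$ always holds for Algorithm 2 lies in $[2\sqrt2,4]$, and its value remains open.
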